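# Global Convergence of Deep Nonlinear ∞-Width Neural Networks That Learn Features by Projected Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Neural Tangent Kernel (NTK) limit has a global convergence theory but learns no features. The π-limit of Yang, Santacroce and Hu (2022), a limit of projected gradient descent, learns features and is efficiently computable, but came with no such theory. We show that it can stall on four data points. The remedy is to restore the Gaussian weight matrices that were dropped from it to save computation. We study bias-free ReLU networks of any depth with square loss. The resulting limit still learns features, and T steps still cost O(T²) time and O(T) memory. With a small constant step size, SGD in this limit reaches zero loss at a linear rate with high probability. This holds from every starting point, for all labels, and for all unit inputs of which no two are parallel. It includes networks with the standard μ-initialization and a rank-one projection. We also prove global convergence of the projected gradient flow at polynomial width; for N linearly independent inputs, depth L and projection rank r, width Õ(rNL⁴) suffices. Finally, with a confining penalty on the input layer, one-pass SGD in the limit approaches the Bayes risk for bounded labels and inputs on an open hemisphere.

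## 1 Introduction

The NTK (Jacot et al., 2018) explains why gradient descent fits a wide, deep network to its training set: the features barely move, so their kernel stays nonsingular. In the μ-limit (Yang and Hu, 2020) the features do move, and this argument is lost. The known convergence results for deep feature learning limits need extra hypotheses, such as frozen lower layers or convergence of the trajectory (Section 5).

Yang et al. (2022) asked for a model of wide networks that learns features and is simple both to compute and to analyze. They proposed the *π-limit*, obtained by making two changes to ordinary training. Hidden-layer gradients are projected onto a fixed subspace of dimension r, which they call *π-SGD*. The Gaussian initial weights are replaced by low-rank ones, because keeping them appeared to raise the cost of T steps from T² to T³. Their experiments show that this limit trains well. They do not prove that it does.

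**Contributions** We show that the first change alone gives a model with a convergence theory. The mechanism is that projected gradients cannot cancel the Gaussian part of a layer. If that part has variance σ², then in the limit, at every value of the parameters,

$$
\text{preactivation covariance in layer } l\;=\;\sigma^2\cdot(\text{feature kernel of layer } l-1)\;+\;(\text{a learned Gram matrix}). \tag{$\star$}
$$

Training can make the last term arbitrarily large, but it is always positive semidefinite. For bias-free ReLU networks with square loss we prove the following.

1. With σ = 0, the π-limit can stall on data that its initial features already fit (Theorem 2.1).
2. With σ > 0, the limit is still computable in quadratic time (Theorem 3.2).
3. With σ > 0 and pairwise nonparallel unit inputs, small-step π-SGD converges globally with high probability, at every depth and rank (Theorem 4.2). For σ = 1, the projected gradient flow does so at polynomial width (Theorem 4.3).
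4. With a penalty on the input layer, one-pass π-SGD competes with every function in the kernel space of a shallow ReLU network (Theorem 4.4).
5. The feature kernel can move arbitrarily far (Proposition 4.5), and with a two-stage schedule the limit outperforms every kernel method on a sparse task (Corollary 4.6).

We know of no earlier global convergence theorem for multi-layer perceptrons (MLPs) of arbitrary depth that starts from the standard μ-initialization, lets every layer learn features, and requires no injected noise, small initial loss or assumed convergence. The projection is essential to our proofs. We claim nothing about the unprojected μ-limit.

## 2 Why Can the π-Limit Fail to Train? An Example

Throughout, $\phi(u)=\sqrt2\max(u,0)$, with $\phi'(0)=0$. The training loss on N examples is
$$\mathcal L=\frac1{2N}\sum_{i=1}^N(f(\xi_i)-y_i)^2 .$$
Each SGD step uses the gradient of $\frac12(f(\xi_i)-y_i)^2$ for an independent uniform index i, with step size η.

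With one hidden layer, the π-limit is
$$f(\xi)=\mathbb E[v\,\phi(Z\cdot F\xi)],\qquad Z\sim\mathcal N(0,I_r).$$
It is trained by SGD on the matrix $F\in\mathbb R^{r\times d}$ and the square-integrable function $v=v(Z)$. Yang et al. (2022) initialize $v=0$.

**Theorem 2.1 (The π-Limit Can Stall).** *Let d = 2. Give the inputs $\pm e_1$ the label Y and the inputs $\pm e_2$ the label −1. Start from $v=0$ and any F with nonzero columns, for any r. If Y is large enough in terms of the two column norms, then for every $\tau<\infty$,*
$$\mathbb P\big(\mathcal L_t\ge 1/5\ \text{ for all } t\le\tau/\eta\big)\to1\qquad\text{as }\eta\to0 .$$

The large label quickly makes the readout positive in every direction of $\mathbb R^r$. The network then reduces its error on $\pm e_2$ by shrinking $Fe_2$, which also removes the signal that would correct the readout. If the columns of F are independent, training v alone would fit these data. So the failure is caused by feature learning itself.

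## 3 Solution: Keep the Gaussian Matrices

### 3.1 The Network

We use the μ-parametrized MLP of width n with L hidden layers:
$$h^1=\sqrt n\,w^1\xi,\qquad x^l=\phi(h^l),\qquad h^{l+1}=w^{l+1}x^l,\qquad f=n^{-1/2}w^{L+1}x^L .$$
Let $W^l$, of the same shape as $w^l$, and $\Omega^l\in\mathbb R^{n\times r}$ be independent standard Gaussian matrices. For $l\le L$, π-SGD multiplies the gradient of $w^l$ on the left by the orthogonal projection onto the columns of $\Omega^l$. The output gradient is not projected. We consider weights of the form
$$
w^1=\frac{\sigma W^1+\Omega^1F^1}{\sqrt n},\qquad w^l=\frac{\sigma W^l}{\sqrt n}+\frac{\Omega^lF^l}{n}\ \ (2\le l\le L),\qquad w^{L+1}=\frac{v^\top}{\sqrt n}. \tag{1}
$$
Training preserves this form and changes only $\theta=(F^1,\dots,F^L,v)$. Two initializations are of interest.

**π-Initialization** Fix $F^1$, and fix coefficients $a^{l+1}_s$ and $b_s^l\in\mathbb R^r$ for $s=1,\dots,M$. Set $F^{l+1}=\sum_s a_s^{l+1}\phi(\Omega^lb_s^l)^\top$, where $F^{L+1}$ means $v^\top$. For σ = 0 this is the network of Yang et al. (2022) with untied Ωs.

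**Standard Initialization** Let all weights be iid $\mathcal N(0,1/n)$, and write $G^l=\sqrt n\,w^l$. Take r = 1 and choose the projections by
$$\Omega^L=(G^{L+1})^\top,\qquad Q^l=\Omega^l/|\Omega^l|,\qquad \Omega^{l-1}=(G^l)^\top Q^l .$$
This is a case of (1) with σ = 1. To see it, take fresh standard Gaussian vectors $\gamma^l$ and put $W^l=G^l+Q^l(\gamma^l-\Omega^{l-1})^\top$. Conditioning from the top layer down shows that all $W^l$ and $\Omega^l$ are independent standard Gaussians. The columns of $G^l-W^l$ are multiples of $\Omega^l$, as (1) requires.

### 3.2 Computing the Limit

**Definition 3.1 ($\pi_\sigma$-Limit).** Let $\mathcal H_0=\mathbb R^d$. Let $Z^l$ be a linear isometry from $\mathcal H_{l-1}\oplus\mathbb R^r$ into a space of centered Gaussian variables, and let $\mathcal H_l$ be the $L^2$ space they generate. The parameters are linear maps $F^l:\mathcal H_{l-1}\to\mathbb R^r$, with the Hilbert–Schmidt norm, and $v\in\mathcal H_L$. The network is
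$$
x^0=\xi,\qquad g^l=F^lx^{l-1},\qquad x^l=\phi\big(Z^l(\sigma x^{l-1},g^l)\big),\qquad f=\langle v,x^L\rangle .
$$
In this limit, π-SGD means ordinary SGD on θ.

The π-initialization becomes $F^{l+1}=\sum_sa_s^{l+1}\otimes\phi(Z^l(0,b_s^l))$. The standard initialization becomes the case $F^1=0$, M = 2, $b_s^l=\pm1$, $a_s^{l+1}=\pm1/\sqrt2$. It gives $g^{l+1}=g^l/\sqrt2$.

For centered Gaussians with covariance c and variances p and q, the V-transform is (Cho and Saul, 2009)
$$\mathcal V(c,p,q)=\mathbb E\,\phi(X)\phi(X')=\sqrt{pq}\;\kappa\!\left(\frac c{\sqrt{pq}}\right),\qquad \kappa(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}.$$

**Theorem 3.2 (Forward and Backward Pass).** *Let σ > 0. Fix either initialization, a step size, and T examples with nonzero inputs. For every $\xi\ne0$, the output of the trained width-n network converges in probability to that of the trained $\pi_\sigma$-limit.*

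*The limit is computed from $F^1$ and a list of records $(\xi_s,e_s,(a_s^{l+1},b_s^l,q_s^l)_{l\le L})$. The M initial records have $\xi_s=0$, $e_s=0$ and $q_s^l=|b_s^l|^2$. The forward pass starts from $q^0=|\xi|^2$, $k_s^0=\xi_s\cdot\xi$ and $g^1=F^1\xi$, and continues by*
$$
q^l=\sigma^2q^{l-1}+|g^l|^2,\qquad k_s^l=\mathcal V\big(\sigma^2e_sk_s^{l-1}+b_s^l\cdot g^l,\;q_s^l,\;q^l\big),\qquad g^{l+1}=\sum_sa_s^{l+1}k_s^l . \tag{2}
$$
*The output is $f=g^{L+1}$. A training step backpropagates the example's loss ℓ through (2) and subtracts $\eta\nabla_{g^1}\ell\;\xi^\top$ from $F^1$. It then appends the record $(\xi,1,(-\eta\nabla_{g^{l+1}}\ell,\,g^l,\,q^l)_{l\le L})$.*

For fixed d, L, r and M, this takes $O(T^2)$ operations and $O(T)$ memory. The Gaussian matrices only add the σ² terms to (2). A new example is compared with each record, but records are never compared with one another, so no T × T matrix is needed.

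## 4 Guarantees

All inputs in this section have unit norm. For a training set $\xi_1,\dots,\xi_N$, let $K^l$ be the Gram matrix of the features $x^l(\xi_i)$. Define
$$\lambda_{\rm in}=\lambda_{\min}(K^0),\qquad \lambda_*=\lambda_{\min}\big((\kappa(\xi_i\cdot\xi_j))_{ij}\big).$$
Let δ be the least sine of an angle between distinct lines $\mathbb R\xi_i$, with δ = 1 if there is only one line. We have $\lambda_*>0$ when no two inputs are parallel (Appendix A.3). It is also positive for the data of Theorem 2.1.

### 4.1 The Feature Kernel Cannot Collapse

By homogeneity, $K^l$ at $(\sigma,F)$ is $\sigma^{2l}$ times $K^l$ at $(1,F/\sigma)$. So it is enough to treat σ = 1.

**Theorem 4.1.** *Let σ = 1. At every value of θ:*

*(a) If $0\le l\le L$ and $0<\lambda\le\min(1,\lambda_{\min}(K^l))$, then $\lambda_{\min}(K^L)\ge(\lambda^{-1/2}+L/4)^{-2}$.*

*(b) For an absolute constant c > 0,*
$$\lambda_{\min}(K^1)\ge\frac{c\,\lambda_*\delta^3}{N^5(1+\|F^1\|)}.$$

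The order $L^{-2}$ is optimal. With all $F^l=0$ and $N\ge2$ orthonormal inputs, $\lambda_{\min}(K^L)=1-\kappa^{\circ L}(0)=\Theta(L^{-2})$ (Hayou et al., 2019).

The first power of $\|F^1\|$ in (b) is what makes the next theorem work. Within distance R of the initial point, the least eigenvalue is at least of order 1/R. Training therefore travels a distance of order at most $\sqrt R$, and cannot leave a large ball.

### 4.2 Global Convergence

**Theorem 4.2 (Global Convergence).** *Let σ > 0 and $\lambda_*>0$. Fix any depth, rank, labels, initial point $\theta_0$ and $p\in(0,1)$. There are $\lambda,\eta_0>0$ such that the following holds for every $\eta\le\eta_0$. With probability at least 1 − p, the π-SGD iterates of the $\pi_\sigma$-limit converge, and*
$$\mathcal L_t\le\frac3p\Big(1-\frac{\eta\lambda}N\Big)^t\mathcal L_0\qquad\text{for all }t .$$
*For linearly independent inputs one can take $\lambda=\sigma^{2L}(\lambda_{\rm in}^{-1/2}+L/4)^{-2}$. For σ = 1 and general inputs, $1/\lambda$ is at most polynomial in $N,L,1/\delta,1/\lambda_*,1/p,\mathcal L_0$ and $\|F_0^1\|$.*

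The threshold $\eta_0$ depends on the data and on $\theta_0$, and may be exponentially small in L. By Theorem 3.2, sufficiently wide networks with either initialization also reach any prescribed positive loss with high probability.

### 4.3 Finite Width

A *projected gradient flow* is an absolutely continuous solution of $\dot w\in-\Pi\,\partial\mathcal L(w)$. Here ∂ is the Clarke subdifferential and Π is the projection used by π-SGD.

**Theorem 4.3.** *Let σ = 1 and $p\in(0,1)$. In each case below, with probability at least 1 − p over the $W^l$ and $\Omega^l$, every projected gradient flow of the stated kind satisfies $\mathcal L(t)\le e^{-2\lambda t/N}\mathcal L(0)$.*

*(a) The inputs are linearly independent and $n\ge C\,rNL^4\log^3(2n/p)$, for an absolute constant C. The labels are arbitrary, and the flow starts at any point of the form (1). Here $\lambda=\frac12(\lambda_{\rm in}^{-1/2}+L/3)^{-2}$.*

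*(b) $\lambda_*>0$, and n exceeds a fixed polynomial in $N,r,L,B,1/\delta,1/\lambda_*$ and $\log(1/p)$. The flow starts at any point of the form (1) with $\mathcal L(0)\le B$ and $\|F^1\|\le B$. Here $1/\lambda$ is polynomial in $N,L,B,1/\delta$ and $1/\lambda_*$.*

In (a), the width does not depend on the labels, on the conditioning of the inputs, or on how far the weights travel.

### 4.4 Generalization

Now draw a fresh example at each step from a distribution with bounded labels, and let $\mathcal R(f)=\frac12\mathbb E(f(\xi)-y)^2$. We add a penalty $\Psi(F^1)\ge0$ to the loss, where Ψ is $C^2$ and tends to infinity at infinity. Weight decay on $F^1$ qualifies, and so does a penalty that vanishes on a large ball.

**Theorem 4.4.** *Let σ > 0 and τ > 0, and train the $\pi_\sigma$-limit from any $\theta_0$ for $T=\lceil\tau/\eta\rceil$ steps. Let $f^*(\xi)=\mathbb E[m(w)\phi(w\cdot\xi)]$, where $w\sim\mathcal N(0,I_d)$ and $m\in L^2$. With probability tending to 1 as η → 0,*
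$$\frac1T\sum_{t<T}\mathcal R(f_t)\le\mathcal R(f^*)+\frac{\|v_0\|^2+1}{2\tau}+\frac{C\|m\|_{L^2}}{\sqrt\tau}.$$
*The constant C depends only on σ, L, r, Ψ and the initial penalized risk. If the inputs lie in an open hemisphere, such $f^*$ approach the Bayes risk, so the bound can be made arbitrarily close to it.*

### 4.5 Feature Learning

The guarantees above cover trajectories that are far from the kernel regime.

**Proposition 4.5.** *Train the limit from the standard initialization on one example with label Y > 0. Initially $K^l=1$ in every layer. At the first step with $f\ge Y/2$, we have $K^l>1$ for all $1\le l\le L$, and $K^L\ge(Y/6)^{2/3}$.*

Learned features also improve the bound of Theorem 4.4. The next result uses the two-stage schedule familiar from shallow networks (Abbe et al., 2022; Ba et al., 2022; Damian et al., 2022).

**Corollary 4.6.** *Fix L, an even $k\ge4$ and ε > 0. Let $\xi=z/\sqrt d$ with z uniform on $\{\pm1\}^d$, and let $y=\sum_{i\in I}z_i+\prod_{i\in I}z_i$ for an unknown set I of size k. From the standard initialization, take one suitably scaled large-batch step on $F^1$. Then freeze $F^1$ and train all other layers of the limit by one-pass π-SGD. With $O_{k,L,\varepsilon}(d^2)$ examples, the time-averaged risk is at most ε with probability at least 1 − ε. Any fixed kernel needs $\Omega_k(d^k)$ examples to reach risk 1/4 on average over I.*

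## 5 Related Works

Global convergence at any depth is known in the kernel regime (Allen-Zhu et al., 2019; Du et al., 2019). Nguyen and Mondelli (2020) treat pyramidal networks under a condition on the initial weights and loss.

For feature learning limits, Chizat and Bach (2018) and Nguyen and Pham (2020) prove optimality under the hypothesis that training converges. The two results closest to ours are the following.

- Chen et al. (2022) obtain a linear rate together with feature learning. They also use a Gram matrix that cannot degenerate, but in their deep networks this is because the lower layers are not trained.
- Chen et al. (2025) show that the features of the deep μ-limit remain linearly independent at every finite step, and deduce optimality when training converges. They give no lower bound that persists over time. Theorem 4.1 supplies one for projected training.

Chaintron et al. (2026) construct joint width and depth limits of residual networks over a bounded number of steps. Jang et al. (2024) analyze low-rank training in the NTK regime.

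The projection and the device of appending gradients are due to Yang et al. (2022). We also borrow several proof techniques:

- bounding path length through a gradient inequality (Oymak and Soltanolkotabi, 2019);
- isolating the kink of one ReLU (Allen-Zhu et al., 2019);
- covering the range of a ReLU network by subspaces (Bora et al., 2017);
- bounding least singular values by VC theory (Koltchinskii and Mendelson, 2015).

## 6 Conclusion

Gradient projection was introduced to make a feature learning limit computable. Once the Gaussian weights are kept, it also prevents the features from collapsing. For ReLU networks with square loss this gives global convergence at any depth, at the same order of cost as the π-limit.

Our rates come from the output layer, so they do not measure any acceleration due to the hidden layers. It remains open whether the penalty in Theorem 4.4 can be removed, and whether global convergence persists when r is proportional to n.

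## A Proofs

**Lemma A.1.** *Let Z be a Gaussian isometry. The map $\Phi(u)=\phi(Z(u))$ preserves norms, is Lipschitz, and is continuously differentiable away from 0. If σ > 0, then f and $\nabla_\theta f$ are bounded, and $\nabla_\theta f$ is ½-Hölder, on bounded sets of parameters, uniformly over unit inputs.*

*Proof.* Norm preservation and the Lipschitz property are immediate. At $u\neq0$ the directional derivative is $D\Phi(u)w=\phi'(Z(u))Z(w)$.

Let u and u′ make an angle ϑ. The signs of Z(u) and Z(u′) differ with probability ϑ/π. This event depends only on the direction of the Gaussian vector in the plane of u and u′. Given that direction, $Z(w)^2$ has mean at most $2\|w\|^2$. Therefore
$$\|D\Phi(u)-D\Phi(u')\|^2\le4\vartheta/\pi\le4\|u-u'\|/\|u\|.$$
The argument of Φ in layer l has norm at least $\sigma^l$, so the chain rule gives the last claim. ∎

### A.1 Proof of Theorem 2.1

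**Passing to a flow.** Since f is 2-homogeneous in θ, one step increases $\|\theta\|^2$ by $4\eta(y-f)f\le\eta Y^2$ plus the squared step length. For small η, the iterates up to step τ/η are therefore bounded.

Their interpolations in the time ηt are uniformly Lipschitz. They also take values in a compact set, because v lies in a bounded multiple of the closed convex hull of a compact set $\{\pm\Phi(g):|g|\le C\}$. The accumulated sampling noise is a martingale of variance O(η). By Arzelà–Ascoli, it suffices to prove $\mathcal L\ge1/4$ along every uniform limit of paths whose noise tends to zero.

Along such a limit, the odd part of v solves a homogeneous linear equation and so stays zero. Put
$$g_k=Fe_k,\quad n_k=|g_k|,\quad \psi(g)=|Z\cdot g|/\sqrt2,\quad U(g)=\langle v,\psi(g)\rangle .$$
Then $f(\pm e_k)=U(g_k)$, and the residuals are $\rho_1=Y-U(g_1)$ and $\rho_2=-1-U(g_2)$. After a constant rescaling of time,
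$$\dot v=\rho_1\psi(g_1)+\rho_2\psi(g_2),\qquad \tfrac{d}{dt}n_k^2=2\rho_kU(g_k),\qquad \dot g_1=\rho_1\nabla U(g_1)\ \text{ where }g_1\ne0 .$$
These equations pass to the limit because their right sides are continuous. The formula for κ gives
$$|g||g'|/\pi\le\langle\psi(g),\psi(g')\rangle\le|g||g'|/2 .$$

**An invariant region.** Let $a=n_1(0)$, $b=n_2(0)$, $P=\int_0^t\rho_1n_1$ and $Q=-\int_0^t\rho_2n_2$. For large Y, the conditions
$$\rho_1>0>\rho_2,\qquad n_1>0,\qquad Q\le P/2$$
hold on an initial interval. While they hold, every unit vector u satisfies
$$P/15\le P/\pi-Q/2\le U(u)\le P/2 .$$
Hence $n_1\ge a$, $n_2\le b$ and $\rho_2\le-1$. Also $\dot\rho_1\ge-\rho_1(n_1^2/2+|\nabla U(g_1)|^2)$, so $\rho_1$ cannot reach zero. It remains to show that $Q<P/2$ at positive times. Put $P_0=6b$.

While $P\le P_0$, we have $\frac d{dt}n_1^2\le P\dot P$, so $U(g_1)\le C(a,b)$. Thus $\dot P\ge a(Y-C(a,b))$, while $\dot Q\le b(1+bP_0/2)$. For large Y this gives $Q\le P/4$.

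Once $P\ge P_0$, we have $\frac d{dt}n_2^2\le-(2P_0/15)\dot Q$. So Q increases by at most a further $15b^2/(2P_0)<P_0/4$, and $Q<P_0/2\le P/2$.

The conditions therefore hold at all times. Then $\rho_2\le-1$ gives $\mathcal L\ge1/4$. ∎

### A.2 Proof of Theorem 3.2

**The formulas.** In the limit network, $\nabla_{F^l}\ell=\nabla_{g^l}\ell\otimes x^{l-1}$. By induction on the step,
$$F^{l+1}=\sum_sa_s^{l+1}\otimes x_s^l,\qquad x_s^l=\phi\big(Z^l(\sigma e_sx_s^{l-1},b_s^l)\big).$$
Equation (2) computes $q^l=\|x^l\|^2$ and $k_s^l=\langle x_s^l,x^l\rangle$.

At finite width, give $\mathbb R^n$ the inner product $x^\top x'/n$. Then π-SGD has the same form, except that the update of $F^l$, for $l\le L$, is multiplied by $(\Omega^{l\top}\Omega^l/n)^{-1}$. This matrix tends to the identity.

**Convergence of inner products.** Treat $z=(\xi,g^1,\dots,g^L)$ as a free variable, and define finite-width features by
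$$\hat h^1=\sigma W^1\xi+\Omega^1g^1,\qquad \hat h^l=\sigma n^{-1/2}W^l\hat x^{l-1}+\Omega^lg^l,\qquad \hat x^l=\phi(\hat h^l). \tag{3}$$
Every stored feature has this form. For an initial record, take ξ = 0 and only one nonzero $g^l$. Let ∂ denote the derivative in one coordinate of the g's, computed by the chain rule.

Suppose that $\hat z\to z$ and $\hat z'\to z'$ in probability, where z and z′ are deterministic and z has a nonzero input. We claim that all inner products among $\hat x^l(\hat z')$, $\hat x^l(\hat z)$ and $\partial\hat x^l(\hat z)$ converge to their values in the limit network.

First take $\hat z=z$ and $\hat z'=z'$. Given the lower layers, the coordinates of $(\hat h^l(z'),\hat h^l(z),\partial\hat h^l(z))$ are iid centered Gaussian triples. Their covariance converges, by induction on l. The limiting variance of $\hat h^l(z)$ is positive, so the jump of φ′ is harmless. The law of large numbers gives the claim.

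For random arguments, note that the linear maps in (3) have bounded operator norms with probability tending to 1. Thus $\|\hat h^l(\hat z)-\hat h^l(z)\|\to0$, and likewise for z′. The fraction of coordinates in which $\hat h^l(\hat z)$ and $\hat h^l(z)$ differ in sign therefore tends to 0. The empirical fourth moment of $\partial\hat h^l(z)$ is bounded in probability. Cauchy–Schwarz and induction on l now give $\|\partial\hat x^l(\hat z)-\partial\hat x^l(z)\|\to0$, which proves the claim.

**Convergence of training.** Each $g^l$, and each derivative of f with respect to it, is a polynomial in $F^1$, the record coefficients and these inner products. Induction over steps, and over layers within each step, proves convergence.

For the standard initialization, $F^1\to0$, $v=\Omega^L$, and
$$F^l=\frac{\sqrt n}{|\Omega^l|}(\Omega^{l-1}-\gamma^l)^\top\qquad(2\le l\le L).$$
The vector $\gamma^l$ is independent of the layers below l. Its inner products with $\hat x^{l-1}$ and $\partial\hat x^{l-1}$ thus tend to 0 at deterministic arguments, and at convergent random arguments by the estimates above. Finally $\Omega=(\phi(\Omega)-\phi(-\Omega))/\sqrt2$, which gives the two initial records. ∎

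### A.3 Proof of Theorem 4.1

**Lemma A.2.** *Let $h\sim\mathcal N(0,\Sigma)$ with $\Sigma\succeq\lambda I$, λ > 0, and all $\Sigma_{ii}\ge s$. Write $h=\sqrt\lambda\,\zeta+a$, with ζ standard Gaussian and independent of a. For a unit vector α, the variable $\Gamma=\sum_i\alpha_i\phi(h_i)$ satisfies*
$$\mathbb E\,\Gamma^2\ge\mathbb E\operatorname{Var}(\Gamma\mid a)\ge\lambda\Big(1-\tfrac13\sqrt{\lambda/s}\Big).$$

*Proof.* The summands are independent given a, and
$$\mathbb E\operatorname{Var}(\phi(h_i)\mid a)=\Sigma_{ii}\big(1-\kappa(1-\lambda/\Sigma_{ii})\big).$$
For $t\in[0,1]$ we have $\kappa'(1-t)=1-\arccos(1-t)/\pi\ge1-\sqrt t/2$. Integrating gives $1-\kappa(1-t)\ge t(1-\sqrt t/3)$. ∎

**Part (a).** The preactivations of layer j + 1 have covariance $K^j$ plus the Gram matrix of the vectors $g^{j+1}(\xi_i)$. This is (⋆). The diagonal entries are at least 1. If $K^j\succeq\lambda I$ with λ ≤ 1, Lemma A.2 gives
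$$\lambda_{\min}(K^{j+1})\ge\lambda(1-\sqrt\lambda/3)\ge(\lambda^{-1/2}+1/4)^{-2},$$
where we used $(1-x/3)^{-1/2}\le1+x/4$ on [0, 1]. Iterate over the layers.

**Part (b).** The first-layer features are $\phi(w\cdot\xi)$, where $w\sim\mathcal N(0,S)$ and $S=I+F^{1\top}F^1$. Let $u_1,u_2,\dots$ be unit directions of the distinct lines $\mathbb R\xi_i$. For a unit vector α,
$$\sqrt2\sum_i\alpha_i\phi(w\cdot\xi_i)=w\cdot z+H(w),\qquad z=\sum_i\alpha_i\xi_i,\qquad H(w)=\sum_k\beta_k|w\cdot u_k| ,$$
where $\beta_k$ is the sum of the $\alpha_i$ on line k. Order the lines so that $|\beta_1|$ is largest. Odd and even functions are orthogonal, so
$$2\alpha^\top K^1\alpha\ge|z|^2+\mathbb EH^2 .$$
The same decomposition with S = I gives $2\lambda_*\le|z|^2+N^2\beta_1^2$. It therefore suffices to prove
$$\mathbb EH^2\ge\frac{c\,\delta^3\beta_1^2}{N^3(1+\|F^1\|)}. \tag{4}$$

Put $s=\delta/(4N)$. Let $\mathcal E$ be the event that
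$$|w\cdot u_1|\le s/2,\qquad |w\cdot u_k|\ge s\ \text{ for all }k\ge2,\qquad |u_1^\top S^{-1}w|\le3 .$$
The first condition has probability at least $cs/(1+\|F^1\|)$. Condition on a value of $w\cdot u_1$ that satisfies it.

- Each $w\cdot u_k$ has conditional variance at least δ², because $S\succeq I$. So the second condition fails with probability at most $Ns/\delta=1/4$.
- The variable $u_1^\top S^{-1}w$ has conditional mean of modulus at most 1 and conditional variance at most 1. So the third condition fails with probability at most 1/4.

Thus $\mathbb P(\mathcal E)\ge c's/(1+\|F^1\|)$.

On $\mathcal E$, only the first line contributes to the second difference of H:
$$|H(w+su_1)+H(w-su_1)-2H(w)|=2|\beta_1|(s-|w\cdot u_1|)\ge|\beta_1|s .$$
Also on $\mathcal E$, the Gaussian density at w is at most $e^{3s+s^2/2}\le3$ times the density at $w\pm su_1$. Squaring and integrating gives $\beta_1^2s^2\,\mathbb P(\mathcal E)\le30\,\mathbb EH^2$, which proves (4).

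If no two inputs are parallel, then $\beta_1\neq0$. So (4) with S = I also shows that $\lambda_*>0$. ∎

### A.4 Proof of Theorem 4.2

Let λ(R) be the lower bound on $\lambda_{\min}(K^L)$ that Theorem 4.1 gives on the ball $\|\theta-\theta_0\|\le R$. For linearly independent inputs, part (a) with l = 0 gives the constant in the statement. In general, $R^2\lambda(R)\to\infty$ by parts (a) and (b). For σ = 1,
$$\lambda(R)\ge\frac{c\,\lambda_*\delta^3}{N^5L^2(1+\|F_0^1\|+R)}.$$
Put $\mu=\lambda(R)/N$, and choose R so that $6\sqrt{\mathcal L_0/\mu}\le pR/3$. When σ = 1, a polynomially large R suffices. On the ball,
$$\|\nabla\mathcal L\|^2\ge\|\nabla_v\mathcal L\|^2\ge2\mu\mathcal L. \tag{5}$$

Let ν be the first step at which $\theta_t$ is outside the ball. Below, C may depend on R but not on η. For t < ν, the stochastic gradient $D_t$ satisfies $\|D_t\|\le C\sqrt{\mathcal L_t}$. For $\|\Delta\|\le1$, Lemma A.1 gives
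$$\mathcal L(\theta_t+\Delta)\le\mathcal L_t+\langle\nabla\mathcal L_t,\Delta\rangle+C\sqrt{\mathcal L_t}\,\|\Delta\|^{3/2}+C\|\Delta\|^2 .$$
Take $\Delta=-\eta D_t$. Since $\mathcal L$ is bounded on the ball, the last two terms are at most $C\eta^{3/2}\mathcal L_t$. For small η, (5) then yields
$$\mathbb E_t\mathcal L_{t+1}\le\mathcal L_t-\tfrac\eta2\|\nabla\mathcal L_t\|^2\le(1-\eta\mu)\mathcal L_t . \tag{6}$$

We bound the drift and the noise of the iterates separately. By Jensen's inequality, (5) and (6),
$$\mathbb E_t\sqrt{\mathcal L_{t+1}}\le\sqrt{\mathcal L_t}-\tfrac14\eta\sqrt{2\mu}\,\|\nabla\mathcal L_t\| .$$
Summing gives $\mathbb E\sum_{t<\nu}\eta\|\nabla\mathcal L_t\|\le3\sqrt{\mathcal L_0/\mu}$. By (6), the martingale $\eta\sum_{s<t\wedge\nu}(D_s-\nabla\mathcal L_s)$ has second moment at most $C\eta\mathcal L_0/\mu$.

If ν < ∞, either the drift or the noise exceeds R/2. The inequalities of Markov and Doob give, for small η,
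$$\mathbb P(\nu<\infty)\le\frac{6\sqrt{\mathcal L_0/\mu}}R+\frac{C\eta\mathcal L_0}{\mu R^2}\le\frac{2p}3 .$$

Finally, $(1-\eta\mu)^{-(t\wedge\nu)}\mathcal L_{t\wedge\nu}$ is a nonnegative supermartingale. It ever exceeds $3\mathcal L_0/p$ with probability at most p/3. Outside these two bad events the stated bound holds. It also makes $\sum_t\|D_t\|$ finite, so the iterates converge. ∎

### A.5 Proof of Theorem 4.3

We use three published facts.

- One-hidden-layer ReLU networks with D parameters and thresholded output have VC dimension $O(D\log D)$ (Bartlett et al., 2019).
- For a class of VC dimension V and n iid samples, with probability $1-e^{-x}$ all empirical frequencies are within $C\sqrt{(V+x)/n}$ of their probabilities. This is the standard uniform law of large numbers.
- If $\mathcal L$ is locally Lipschitz and semialgebraic and w(t) is absolutely continuous, then for almost every t we have $\frac d{dt}\mathcal L=\langle z,\dot w\rangle$ for all $z\in\partial\mathcal L(w)$ (Davis et al., 2020).

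Below, $\hat K^l$ is the finite-width feature kernel, in the normalized inner product.

**Step 1: A bound that is uniform over all parameters.** Fix l and condition on the $W^j$ and $\Omega^j$ with j < l. For one input, treat the g's in (3) as free variables. Given the activation patterns of the earlier layers, the pattern of the next layer is that of n affine functions of at most rL variables. By Sauer's lemma there are at most $(n+1)^{rL}$ such patterns.

Consequently $u_i=(\hat x^{l-1}(\xi_i),g^l(\xi_i))$ always lies in one of at most $(n+1)^{rL^2}$ subspaces of dimension at most rL + 1. These subspaces do not depend on $W^l$ or $\Omega^l$.

The rows of $(W^l,\Omega^l)$ act on the $u_i$ as iid copies of a Gaussian isometry Z. Choose one subspace for each i, and let $\Gamma=\sum_i\alpha_i\phi(Z(u_i))$. As the $u_i$, α and t vary, the sets $\{\Gamma^2>t\}$ have VC dimension $O(rNL\log(2rNL))$.

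Take a union bound over the subspaces and the layers, and integrate over $t\in[0,\Lambda]$. With probability at least 1 − p/2, for all θ, l, α and Λ > 0,
$$\alpha^\top\hat K^l\alpha\ge\mathbb E\min(\Gamma^2,\Lambda)-\epsilon\Lambda,\qquad \epsilon=C\sqrt{\frac{rNL^2\log(2n/p)}n}. \tag{7}$$
The expectation is over a fresh Z with the $u_i$ held fixed.

**Step 2: Truncation.** Suppose $\hat K^{l-1}\succeq\lambda I$ with λ > 0, and let |α| = 1. Decompose the preactivations as in Lemma A.2, and condition on a. Then $\Gamma=m+X$, where m is constant and X is a centered $\sqrt{2\lambda}$-Lipschitz function of ζ. Hence $\mathbb EX^2\le2\lambda$ and $\mathbb P(|X|>t)\le2e^{-t^2/(4\lambda)}$.

Take $\Lambda=C_1\lambda\log(2L)$ for a large absolute constant $C_1$. If $|m|\le\sqrt\Lambda/2$, then
$$\mathbb E\min(\Gamma^2,\Lambda)\ge\mathbb EX^2-4\,\mathbb E\big[X^2;\,|X|>\sqrt\Lambda/2\big]\ge\mathbb EX^2-\frac\lambda{8L}.$$
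Otherwise the left side is at least $(\Lambda/16)\,\mathbb P(|X|\le\sqrt\Lambda/4)\ge2\lambda\ge\mathbb EX^2$.

The width assumed in (a) makes $\epsilon\Lambda\le\lambda/(8L)$. Let $s=\min_i\hat K^{l-1}_{ii}$. Averaging over a, and using (7) and Lemma A.2, we obtain
$$\lambda_{\min}(\hat K^l)\ge\lambda\Big(1-\tfrac13\sqrt{\lambda/s}-\tfrac1{4L}\Big).$$

Next apply (7) with $\alpha=e_i$ and $\Lambda=C_1\|u_i\|^2\log(2L)$. This gives $\hat K^l_{ii}\ge(1-\frac1{4L})\hat K^{l-1}_{ii}$, so $s\ge3/4$ in every layer. For λ ≤ 1 it follows that
$$\lambda_{\min}(\hat K^l)\ge\Big(1-\tfrac1{2L}\Big)\lambda\,(1-0.4\sqrt\lambda)\ge\Big(1-\tfrac1{2L}\Big)(\lambda^{-1/2}+1/3)^{-2}.$$
Iterating, for all θ, all l and all $\lambda\in(0,1]$,
$$\hat K^l\succeq\lambda I\quad\Longrightarrow\quad\hat K^L\succeq\tfrac12(\lambda^{-1/2}+L/3)^{-2}I. \tag{8}$$

**Step 3: Part (a).** The chain rule gives $\dot{\mathcal L}=-\|\dot w\|^2$. The output-layer gradient is continuous and is not projected. Hence $\|\dot w\|^2\ge2\lambda_{\min}(\hat K^L)\mathcal L/N$. Apply (8) with l = 0.

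**Step 4: Part (b).** Let $\lambda_1(R)$ be the bound of Theorem 4.1(b) for $\|F^1\|\le B+R$. Set
$$\lambda=\tfrac12\big((\lambda_1(R)/2)^{-1/2}+L/3\big)^{-2}.$$
As in Appendix A.4, a polynomially large R satisfies $2\sqrt{BN/\lambda}<R$.

In the first layer, for |α| = 1 and $\|F^1\|\le B+R$, we have $\mathbb E\Gamma^4\le A:=CN^2(1+B+R)^4$. Therefore $\mathbb E\min(\Gamma^2,\Lambda)\ge\lambda_1-A/\Lambda$. Take $\Lambda=4A/\lambda_1$.

For polynomially large n, (8) holds and $\epsilon\Lambda\le\lambda_1/4$. Also $\Omega^{1\top}\Omega^1/n\succeq I/2$ with probability at least 1 − p/2. By (7) and (8), $\hat K^L\succeq\lambda I$ whenever $\|F^1\|\le B+R$.

While $F^1$ stays in this range, $\frac d{dt}\sqrt{\mathcal L}\le-\sqrt{\lambda/(2N)}\,\|\dot w\|$. So the path has length at most $\sqrt{2BN/\lambda}$, and $F^1$ moves by at most $2\sqrt{BN/\lambda}<R$. It therefore never leaves the range, and Step 3 applies at all times. ∎

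### A.6 Proof of Theorem 4.4

**Lemma A.3.** *For every θ there is $v^*\in\mathcal H_L$ with $\langle v^*,x^L(\xi)\rangle=f^*(\xi)$ for all ξ, and*
$$\|v^*\|^2\le2^{L-1}\sigma^{-2L}\big(1+\|F^1\|^2/\sigma^2\big)^{r/2}\|m\|_{L^2}^2 .$$

*Proof.* Rescale to σ = 1. Write $x^1=\phi(w\cdot\xi)$ with $w\sim\mathcal N(0,S)$, as in Appendix A.3, and let $p_S$ be the density of w. Then $v^1=m\,p_I/p_S$ represents $f^*$ in the first layer. Since $S\succeq I$, we have $p_I/p_S\le\sqrt{\det S}$. Hence
$$\|v^1\|^2\le\sqrt{\det S}\,\|m\|^2\le(1+\|F^1\|^2)^{r/2}\|m\|^2 .$$
For $l\ge2$, put $v^l=\sqrt2\,Z^l(v^{l-1},0)$. Gaussian integration by parts and $\mathbb E\phi'=1/\sqrt2$ give $\langle v^l,x^l\rangle=\langle v^{l-1},x^{l-1}\rangle$, whatever $g^l$ is. Each layer doubles the squared norm. ∎

Let $J=\mathcal R+\Psi$. Stop the iterates when they leave the ball of radius $\sqrt{(\tau+1)(J_0+1)}+1$ around $\theta_0$. Up to and including that step, Lemma A.1 gives
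$$
\begin{aligned}
J_t+\eta\sum_{s<t}\|\nabla J_s\|^2&=J_0+E_t,\\
\theta_t-\theta_0&=-\eta\sum_{s<t}\nabla J_s+E_t',\\
\tfrac12\|v_t\|^2+\eta\sum_{s<t}\langle\nabla_v\mathcal R_s,v_s\rangle&=\tfrac12\|v_0\|^2+E_t'' .
\end{aligned}
$$
For $t\le T$, each error is a martingale of variance O(η) plus a remainder of size $O(\sqrt\eta)$. With probability tending to 1, all the errors stay below 1/2 in norm.

On this event, the first identity gives $\eta\sum_s\|\nabla J_s\|^2\le J_0+1$. The second identity and Cauchy–Schwarz then show that the iterates never leave the ball. Also $\Psi(F_t^1)\le J_0+1$, which bounds $F_t^1$ independently of τ. Lemma A.3 therefore gives vectors $v_t^*$ with $\|v_t^*\|\le C\|m\|$.

The risk is convex in v, so
$$\mathcal R(f_t)-\mathcal R(f^*)\le\langle\nabla_v\mathcal R_t,\,v_t-v_t^*\rangle .$$
Sum over t, using the third identity for the $v_t$ terms and Cauchy–Schwarz for the $v^*_t$ terms:
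$$\eta\sum_{t<T}\big(\mathcal R(f_t)-\mathcal R(f^*)\big)\le\tfrac12(\|v_0\|^2+1)+C\|m\|\sqrt{\eta T(J_0+1)} .$$
Dividing by $\eta T\ge\tau$ proves the bound.

For the last claim, rotate the inputs so that their last coordinate $\xi_d$ is positive, and write $\xi=\xi_d(z,1)$. Suppose that $q\in L^2$ is orthogonal to every $f^*$. By Fubini's theorem and continuity, $\mathbb E[q\,\xi_d\,\phi(u\cdot z+b)]=0$ for all u and b. Differentiate twice in b, in the sense of distributions. Every one-dimensional projection of the finite signed measure $q\,\xi_d\,d\mathbb P$ then vanishes. So its Fourier transform vanishes, and q = 0. The functions $f^*$ are therefore dense in $L^2$. ∎

### A.7 Proofs of Proposition 4.5 and Corollary 4.6

**Proposition 4.5.** The two initial records contribute $g^l/\sqrt2$ to $g^{l+1}$. Suppose that all training records so far have nonnegative entries and that $g^1\ge0$. The function $\mathcal V$ is nondecreasing in its first and third arguments. So for each training record, $k_s^l$ is nondecreasing in the nonnegative variables $g^1,\dots,g^l$. It follows that $\partial f/\partial g^l\ge2^{-(L-l+1)/2}$.

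While $f_t<Y/2$, the new record is therefore nonnegative too. Induction on l, using $q^{l-1}\ge1$, gives
$$g_{t+1}^l\ge g_t^l+\eta(Y-f_t)\,2^{-(L-l+1)/2}.$$
Thus every $K^l=q^l$ strictly increases from its initial value 1.

Let $A=\sum_{s<t}\eta(Y-f_s)$. Then $A\le\sqrt2\,g^L\le\sqrt{2q^L}$. Each training record has $k_s^L\le q^L$, so
$$f\le g^L/\sqrt2+Aq^L\le3(q^L)^{3/2}.$$
When $f\ge Y/2$, this gives $q^L\ge(Y/6)^{2/3}$. ∎

**Corollary 4.6.** Initially f = 0 and $\partial f/\partial g^1=2^{-L/2}$ on every input. A step of size $2^{L/2}d$ on a batch of B examples gives $g^1=\hat u\cdot z$, where $\hat u$ is the batch mean of yz. The expectation of $\hat u$ is the indicator vector $\mathbf 1_I$, and
$$\mathbb E\|\hat u-\mathbf 1_I\|_1\le d(k+1)/\sqrt B .$$
Write $s=\sum_{i\in I}z_i$. For any fixed $\varepsilon'\in(0,1)$, a batch of size $O(d^2)$ gives $|g^1-s|\le\varepsilon'$ for all z, with probability at least 1 − ε/2.

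Let $\omega=Z^1(0,1)$, and let $\tilde\phi(t)=\mathbb E\phi(t+\zeta)$ for a standard Gaussian ζ. For $v^1=m(\omega)$,
$$\langle v^1,x^1\rangle=\mathbb E[m(\omega)\tilde\phi(\omega g^1)].$$
This is a Lipschitz function of $g^1$ that does not depend on d.

We have $\tilde\phi(t)=t/\sqrt2+\chi(t)$, where χ is even and positive and χ″ is a multiple of the Gaussian density. Differentiating twice shows that the functions $\omega\mapsto\chi(s\omega)$, for $s=0,2,\dots,k$, are linearly independent. Because k is even, the label is s plus an even function of s. So some m, depending only on k, reproduces y exactly when $g^1=s$. Its risk is then $O_k(\varepsilon'^2)$.

Lift $v^1$ through the later layers as in Lemma A.3, and repeat Appendix A.6 with $F^1$ frozen and Ψ = 0. Since $1\le\|x^1\|\le k+2$, all constants are independent of d. So a number of further steps independent of d gives average risk at most ε.

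For the lower bound, a kernel predictor built from N examples lies in a space of dimension at most N that does not depend on I. Adjoin the d coordinate functions to this space. The $\binom dk$ products $\prod_{i\in I}z_i$ are orthonormal, so by Bessel's inequality the risk averaged over I is at least
$$\frac12\Big(1-\frac{N+d}{\binom dk}\Big).$$
This exceeds 1/4 unless $N\ge\frac12\binom dk-d$. ∎
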